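# How Much Machinery Is Needed to Plant a Spurious Local Minimum?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhang, Josz, Sojoudi and Lavaei showed that any point not colinear with the ground truth is a strict spurious local minimum of some rank-1 matrix recovery problem with the restricted isometry property (RIP). Their proof solves a semidefinite program through its dual and then perturbs the optimizer. We replace both steps with one formula: the measurement operator is the identity, shrunk along a single explicit direction. Verifying it takes two inner products and the Cauchy–Schwarz inequality, and recovers all the bounds that the original proof establishes. One constant in the original statement contains an algebraic slip; we show that the printed bound can fail, and correct it. A separate short argument shows that our operators achieve the best possible RIP constant at every such point.

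## 1 Introduction

Nonconvex matrix recovery is usually solved by local search, so its guarantees depend on where local minima can occur. In the rank-1 case, we observe linear measurements of $zz^T$, with $z\in\mathbb R^n$, and solve

$$
\underset{x\in\mathbb R^n}{\text{minimize}}\quad f(x)=\|\mathcal A(xx^T-zz^T)\|^2. \tag{1}
$$

A local minimum is *spurious* if $f(x)>0$. The standard assumption on the measurements is the following.

**Definition 1 (Restricted isometry property).** A linear map $\mathcal A:\mathbb R^{n\times n}\to\mathbb R^m$ satisfies $(r,\delta)$-RIP, where $0\le\delta<1$, if for some $\gamma>0$,

$$
(1-\delta)\|M\|_F^2\le\gamma\|\mathcal A(M)\|^2\le(1+\delta)\|M\|_F^2\qquad\text{whenever }\operatorname{rank}M\le r.
$$

A small RIP constant rules out spurious local minima [1], and the sharp condition for (1) is $(2,\delta)$-RIP with $\delta<1/2$ [8]. Without a bound on $\delta$, they can occur almost anywhere. This is the main theorem of Zhang, Josz, Sojoudi and Lavaei [7, Theorems 4 and 7]: every $x$ not colinear with $z$ is a strict spurious local minimum of an instance with an explicit RIP constant $\delta<1$.

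### 1.1 How much machinery?

The proof in [7] has two stages. The first finds the best-conditioned operator that makes $x$ a critical point. It uses strong duality, a trace minimization over the positive and negative parts of a matrix, a rank-2 eigenvalue calculation, and an optimization over angles. The second stage adds a large multiple of a projection to make the Hessian positive definite. The result is not explicit, because the first optimizer is reached only through the dual.

**Can a suitable operator be written down and checked directly?**

### 1.2 Our results

It is enough to shrink one direction in matrix space. The best-known counterexample already has this form.

**Example 2.** Take $z=(1,0)$, $x=(0,1/\sqrt2)$, and

$$
\|\mathcal A(M)\|^2=\|M\|_F^2-\tfrac13(M_{11}-M_{22})^2 .
$$

On symmetric matrices, this is the $\delta=1/2$ instance of [7, Example 3], up to scaling. It differs from an isometry only along $\operatorname{diag}(1,-1)$.

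We give the direction to shrink for a general pair $x,z$. Let $\rho=\|x\|/\|z\|$, let $\phi$ be the angle between $x$ and $z$, and put

$$
\zeta=\frac{\sin^2\phi}{\sqrt{(\rho^2-1)^2+2\rho^2\sin^2\phi}},\qquad c=\sqrt{1-\zeta^2}.
$$

**Theorem 3 (Main theorem).** *Let $x,z\in\mathbb R^n$ be linearly independent. Take any $\tau\ge1$ with $\tau\rho^2\zeta^2>1$, for example*

$$
\tau=\frac{2\sqrt{1+\rho^{-4}}}{\zeta^2}. \tag{2}
$$

*Then there is an $\mathcal A$ such that, for every $M\in\mathbb R^{n\times n}$,*

$$
(1-\delta)\|M\|_F^2\le\|\mathcal A(M)\|^2\le\|M\|_F^2,\qquad \delta=\frac{\tau+\sqrt{1-\zeta^2}}{\tau+1}<1,
$$

*and $x$ is a strict spurious local minimum of (1):*

$$
f(x)>0,\qquad\nabla f(x)=0,\qquad \tfrac12\nabla^2f(x)\succeq\mu I,\qquad \mu=\frac{2(\tau\rho^2\zeta^2-1)}{1+\tau}\|z\|^2>0 .
$$

With the choice (2), we have $\mu\ge2\|z\|^2/(1+\tau)$, which is twice the curvature bound of [7, Theorem 7]. Our lower bound $(1-c)/(1+\tau)$ on the spectrum of $\mathcal A^T\mathcal A$ is $1+c$ times the one derived there.

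**A correction to the printed constant.** The proof in [7] sets $\tau=4\sqrt{1+\rho^4}\,\|z\|^2/(2\|x\|^2\zeta^2)$, which equals (2). It then simplifies this incorrectly to

$$
\tau_{\rm pr}=2\sqrt{\rho^2+\rho^{-2}}/\zeta^2,
$$

and $\tau_{\rm pr}$ appears in the theorem statements. Theorem 3 admits $\tau=\tau_{\rm pr}$ whenever $\rho\ge1/2$, so it gives the printed RIP bound in that range. For small $\rho$, the printed bound can be false.

**Example 4.** Let $x\perp z$, with $\|z\|=1$ and $\rho=1/10$. Then $\tau_{\rm pr}<21$ and $c<0.01$, so the printed bound promises $\delta<0.96$. But if $\nabla f(x)=0$ and $z^T\nabla^2f(x)z\ge0$, then (3) below, with $u=x$ and $u=z$, gives

$$
2\|\mathcal A(xx^T-zz^T)\|^2\le\|\mathcal A(xz^T+zx^T)\|^2 .
$$

Under $(2,\delta)$-RIP, this forces $1-\delta\le(1+\delta)\rho^2$. Hence $\delta\ge99/101>0.98$.

We also read two misprints in [7] in accordance with its proofs. The numerator of $\zeta$ in its Theorem 6 should be $\sin^2\phi$, and the fraction $(1+c)/(1-c)$ in its Theorem 7 should be inverted.

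The proof of Theorem 3 consists of Sections 2–3 and Appendix A. Section 4, which that proof does not use, shows that our family of operators does at least as well as any other operator. In particular, it achieves the printed bounds at every pair $x,z$ for which they are true. It also gives the first-order theorem [7, Theorem 6] without duality.

### 1.3 Related work

**The original proof.** The only earlier proof of the main theorem that we know is the one in [7]. From it we keep the use of $\mathcal A^T\mathcal A$ as the unknown, the component of $z$ orthogonal to $x$ and its relation to $\zeta$, and the plan of making the positive Hessian term outweigh the negative one. We invoke none of its lemmas.

**Pointwise thresholds.** Zhang and Zhang [5] extend the first-order threshold to every rank, again by duality. For second-order points, [8] and [6] solve a relaxed semidefinite program to bound $\delta$ from below. These results do not produce a local minimum at a general prescribed point.

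**Explicit counterexamples.** The closest construction is that of McRae and Zhang [2, Example 2], which builds on [6]. It also shrinks a single direction, for a special configuration in which the spurious point is orthogonal to the ground truth. That form of operator is therefore not new. Our contribution is the choice of direction for arbitrary $x,z$, and the resulting proof.

**Quasi-Newton updates.** Formula (4) below is the classical symmetric rank-one (SR1) update of the identity [3, Section 6.2]. Wolkowicz [4] studies its extremal and conditioning properties. The maximality property used in Appendix B is also classical, in the spirit of Kreĭn's extremal extensions of positive operators; we include its one-line proof.

### Notation

Matrices carry the inner product $\langle M,N\rangle=\operatorname{tr}(M^TN)$ and its norm $\|\cdot\|_F$. The symbol $\preceq$ denotes the semidefinite order. From here on, $x$ and $z$ are fixed and linearly independent.

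## 2 Key idea: Spurious local minima via a rank-one update

Write $\mathcal H=\mathcal A^T\mathcal A$, $E=xx^T-zz^T$, and $D_u=xu^T+ux^T$. Expanding $f(x+u)=\|\mathcal A(E+D_u+uu^T)\|^2$ gives

$$
u^T\nabla f(x)=2\langle\mathcal HE,D_u\rangle,\qquad
\tfrac12u^T\nabla^2f(x)u=\langle D_u,\mathcal HD_u\rangle+2\langle\mathcal HE,uu^T\rangle. \tag{3}
$$

We therefore want $\mathcal HE$ to be small and orthogonal to every $D_u$. Let

$$
w=z-\frac{x^Tz}{\|x\|^2}\,x,\qquad W=ww^T .
$$

Since $w^Tx=0$, we have $\langle W,D_u\rangle=0$ for every $u$. So we ask for $\mathcal HE=-tW$ with a small $t>0$. A rank-one change to the identity achieves this:

$$
\boxed{\;\mathcal H_tM=M-\frac{\langle V_t,M\rangle}{\langle V_t,E\rangle}\,V_t,\qquad V_t=E+tW.\;} \tag{4}
$$

Indeed, $\mathcal H_tE=E-V_t=-tW$. Our measurements are the $n^2$ entries of $\mathcal A_t(M)=\mathcal H_t^{1/2}M$, and $f_t$ denotes the resulting objective (1).

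## 3 Closed-form bounds

One scalar controls both the conditioning of $\mathcal H_t$ and the curvature of $f_t$.

**Lemma 5.** *For $0<t<1$, put*

$$
k_t=\frac{(1-t)\zeta^2}{1-t\zeta^2}.
$$

*Then $\mathcal H_t$ is well defined and self-adjoint, with eigenvalues $1$ and $tk_t\in(0,1)$. Moreover,*

$$
f_t(x)>0,\qquad\nabla f_t(x)=0,\qquad\tfrac12\nabla^2f_t(x)\succeq2\big(k_t\|x\|^2-t\|z\|^2\big)I .
$$

As $t\to0$, we have $k_t\to\zeta^2>0$. Thus every sufficiently small $t$ makes $x$ a strict spurious local minimum of an RIP instance. Theorem 3 is the case $t=1/(1+\tau)$.

## 4 Minimum $\delta$ at a prescribed point

Could a more complicated operator give better constants? It cannot, even if isometry is required only on matrices of rank at most two.

**Theorem 6 (Optimality of the family).** *Suppose that $\eta>0$, that $\eta\|M\|_F^2\le\|\mathcal A(M)\|^2\le\|M\|_F^2$ whenever $\operatorname{rank}M\le2$, and that $\nabla f(x)=0$. Then some $t\in(0,1)$ satisfies*

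$$
\eta I\preceq\mathcal H_t\preceq I,\qquad\lambda_{\min}(\nabla^2f_t(x))\ge\lambda_{\min}(\nabla^2f(x)).
$$

The search over operators thus reduces to a search over $t$.

**Corollary 7 (Exact thresholds).** *Among instances of (1) satisfying $(2,\delta)$-RIP:*

1. *The least $\delta$ that permits $\nabla f(x)=0$ is $c$.*
2. *The least $\delta$ that permits both $\nabla f(x)=0$ and $\nabla^2f(x)\succeq0$ is $(1-tk_t)/(1+tk_t)$ at $t=\min\{1/(1+c),\,t_0\}$. Here $t_0$ is the smaller root of*

$$
q(t)=(1-t)(\rho^2-t\sin^2\phi)-2t\cos^2\phi .
$$

*Both values are attained by operators satisfying $(n,\delta)$-RIP.*

Part 1 is [7, Theorem 6]. We have not seen part 2 elsewhere. Replacing $t_0$ by $\rho^2/\sin^2\phi$ turns it into the known lower bound of [8] and [6]. For the pair in Example 2, part 2 gives $t=1/2$ and $\delta=1/2$, and (4) is the operator displayed there.

## 5 Conclusions

Shrinking the single direction $xx^T-zz^T+t\,ww^T$ plants a spurious local minimum at $x$. The gradient vanishes by construction, one eigenvalue gives the RIP constant, and Cauchy–Schwarz bounds the Hessian. This proves the main theorem of [7], with its constant corrected, without solving any optimization problem.

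## Appendix A. Proof of the main result

### A.1 Proof of Lemma 5

We have $\|W\|_F=\|w\|^2=\|z\|^2\sin^2\phi$ and $\|E\|_F^2=\|x\|^4+\|z\|^4-2(x^Tz)^2$, so $\zeta=\|W\|_F/\|E\|_F>0$. Also, $\langle W,E\rangle=-(w^Tz)^2=-\|W\|_F^2$. Hence, for every real $t$,

$$
\langle V_t,E\rangle=(1-t\zeta^2)\|E\|_F^2,\qquad
\|V_t\|_F^2=(1-2t\zeta^2+t^2\zeta^2)\|E\|_F^2. \tag{5}
$$

Taking $t=1$ shows that $\zeta\le1$. For $0<t<1$, the denominator in (4) is therefore positive, and $0<k_t\le1$.

*Spectrum.* The operator $\mathcal H_t$ fixes $V_t^\perp$ and multiplies $V_t$ by

$$
1-\frac{\|V_t\|_F^2}{\langle V_t,E\rangle}=tk_t .
$$

It is thus self-adjoint and positive definite, and $f_t(x)>0$ because $E\neq0$.

*Gradient.* Since $\mathcal H_tE=-tW$ is orthogonal to every $D_u$, (3) gives $\nabla f_t(x)=0$.

*Hessian.* The same orthogonality gives $\langle V_t,D_u\rangle=\langle V_1,D_u\rangle$. By Cauchy–Schwarz and (5),

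$$
\langle D_u,\mathcal H_tD_u\rangle
=\|D_u\|_F^2-\frac{\langle V_1,D_u\rangle^2}{\langle V_t,E\rangle}
\ge\Big(1-\frac{1-\zeta^2}{1-t\zeta^2}\Big)\|D_u\|_F^2=k_t\|D_u\|_F^2 .
$$

Here $\|D_u\|_F^2=2\|x\|^2\|u\|^2+2(x^Tu)^2\ge2\|x\|^2\|u\|^2$. The remaining term in (3) is $-2t(w^Tu)^2\ge-2t\|z\|^2\|u\|^2$. Adding the two terms proves the bound. ∎

### A.2 Proof of Theorem 3

Apply Lemma 5 with $t=1/(1+\tau)$, so that $k_t=\tau\zeta^2/(\tau+c^2)$.

Since $c^2\le\tau c$, we have $k_t\ge\zeta^2/(1+c)=1-c$. The eigenvalues of $\mathcal H_t$ therefore lie between $(1-c)/(1+\tau)=1-\delta>0$ and $1$.

Since $c^2\le1$, we also have $k_t\ge t\tau\zeta^2$. Hence

$$
2(k_t\|x\|^2-t\|z\|^2)\ge2t(\tau\rho^2\zeta^2-1)\|z\|^2=\mu. \qquad\blacksquare
$$

## Appendix B. Proofs of optimality

Let $P=\operatorname{span}\{x,z\}$. Since $E$ has rank two and $W$ has rank one, $V_t\ne0$ for every real $t$. In particular, $c>0$ by (5). For $0<t<1$, equations (3) and (4) give

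$$
Q_t(u):=\tfrac12u^T\nabla^2f_t(x)u
=2\|x\|^2\|u\|^2+2(x^Tu)^2-2t(w^Tu)^2-\frac{4(u^TEx)^2}{\langle V_t,E\rangle}. \tag{6}
$$

The vectors $x$, $w$ and $Ex$ lie in $P$. So $Q_t$ is block diagonal on $P\oplus P^\perp$, and equals $2\|x\|^2\|u\|^2$ on $P^\perp$. Because $Q_t(w)<2\|x\|^2\|w\|^2$, its smallest eigenvalue is attained in $P$.

### B.1 Proof of Theorem 6

Let $L$ be the three-dimensional space of symmetric matrices with range in $P$. Define $\mathcal K:L\to L$ by $\langle M,\mathcal KN\rangle=\langle\mathcal A(M),\mathcal A(N)\rangle$. Matrices in $L$ have rank at most two, so $\eta I\preceq\mathcal K\preceq I$.

The matrices $D_u$ with $u\in P$ form a two-dimensional subspace of $L$ orthogonal to $W$. Thus $\nabla f(x)=0$ forces $\mathcal KE=-tW$ for some real $t$. We have $t>0$, since $t\|W\|_F^2=\langle E,\mathcal KE\rangle>0$.

The operator $\mathcal B=I-\mathcal K$ is positive semidefinite, and $\mathcal BE=V_t\ne0$. Therefore $\langle V_t,E\rangle>0$, and (4) defines $\mathcal H_t$. Cauchy–Schwarz for the form $\mathcal B$ reads

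$$
\langle V_t,M\rangle^2\le\langle V_t,E\rangle\,\langle M,\mathcal BM\rangle\qquad(M\in L),
$$

which says exactly that $\mathcal K\preceq\mathcal H_t$ on $L$.

Taking $M=V_t$ gives $\eta\le t(1-t)\zeta^2/(1-t\zeta^2)$. The denominator is positive by (5), so $t<1$, and Lemma 5 gives $\eta I\preceq\mathcal H_t\preceq I$.

Finally, $\mathcal KE=\mathcal H_tE$, so (3) gives $\tfrac12u^T\nabla^2f(x)u\le Q_t(u)$ for all $u\in P$. The smallest eigenvalue of $Q_t$ is attained in $P$, which proves the claim. ∎

### B.2 Proof of Corollary 7

Up to scaling, an RIP constant $\delta$ is equivalent to lower and upper isometry bounds $\eta=(1-\delta)/(1+\delta)$ and $1$. By Lemma 5 and Theorem 6, it suffices to maximize $tk_t$ over the admissible $t\in(0,1)$.

The derivative of $tk_t$ has the sign of $(1-t)^2-c^2t^2$. So $tk_t$ increases up to $t=1/(1+c)$, where it equals $(1-c)/(1+c)$, and decreases afterwards. This proves part 1.

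For part 2, scale $x$ and $z$ together so that $\|z\|=1$; this leaves $\mathcal H_t$ unchanged. Choose orthonormal coordinates on $P$ with $x=(\rho,0)$ and $z=(\cos\phi,\sin\phi)$. Put

$$
a=\rho^2-\cos^2\phi,\qquad b=\sin\phi\cos\phi,\qquad d=\langle V_t,E\rangle=a^2+2b^2+(1-t)\sin^4\phi .
$$

On $P$, equation (6) becomes

$$
Q_t(u)=4\rho^2u_1^2+2(\rho^2-t\sin^2\phi)u_2^2-\frac{4\rho^2}{d}(au_1-bu_2)^2 .
$$

The coefficient of $u_1^2$ is positive because $d>a^2$. The determinant of this form is

$$
\frac{8\rho^2}{d}\Big[(\rho^2-t\sin^2\phi)(d-a^2)-2\rho^2b^2\Big]=\frac{8\rho^2\sin^4\phi}{d}\,q(t).
$$

Hence $\nabla^2f_t(x)\succeq0$ if and only if $q(t)\ge0$. The quadratic $q$ is strictly convex with $q(0)>0\ge q(1)$, so on $(0,1)$ this condition means $t\le t_0$. The maximizer of $tk_t$ is therefore $t=\min\{1/(1+c),t_0\}$. ∎
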